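\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Key--Query Attention Solves a Different SVM\\ at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit bias of softmax attention is described by a hard-margin SVM that separates selected tokens from masked ones. Its objective is the Frobenius norm when the attention weight $W$ is trained directly, and is expected to be the nuclear norm when $W=KQ^\top$ is trained through keys and queries. We show that when attention composes several tokens, gradient descent on $(K,Q)$ follows a third SVM, however small its constant step size $\eta$ is. In this SVM only the keys pay for their norm, and the queries are limited by the requirement that the curvature of the loss be at most $2/\eta$.
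\textbf{(1)} For overparameterized data and any initialization that approximately fits them, gradient descent with a superpolynomially decaying perturbation learns the attention maps. The queries stay bounded, the keys grow like $\log k$, the sharpness tends to $2/\eta$, and the rescaled keys approach those of KKT points of the new SVM.
\textbf{(2)} Without any perturbation, the same SVM describes almost every trajectory that converges in direction with a positive margin.
\textbf{(3)} The limit can be nearly orthogonal to both earlier SVM solutions, and it can have maximal rank when the nuclear-norm solution has rank one.
\end{abstract}

\section{Introduction}

Tarzanagh, Li, Thrampoulidis and Oymak \cite{TLTO23} study one-layer attention through an SVM over tokens. We start from two of their findings. The first is that the parameterization matters. When attention selects one token per sequence, the regularization path of $W$ minimizes the Frobenius norm under margin constraints, while that of $(K,Q)$ minimizes the nuclear norm of $KQ^\top$. Their experiments show the same for gradient descent (GD). The second is that a nonlinear prediction head makes attention compose several tokens. In that case they propose that $W$ splits into a finite component, which sets the weights of the selected tokens, and a diverging max-margin component, which masks the rest.

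The first finding concerns single tokens, and the second concerns the $W$-parameterization. A transformer has both separate keys and queries and a nonlinear head.
\begin{quote}
\textbf{Q:} Which SVM does gradient descent on $(K,Q)$ solve when attention composes several tokens?
\end{quote}

The natural guess is the multi-token SVM of \cite{TLTO23} with the nuclear norm as its objective. This guess is wrong. Masking requires the weights to diverge, while composition holds certain logits at finite values. The curvature of the loss in those logits does not vanish, and the factorization multiplies it by the squared size of the factors. Every step size therefore becomes too large at some point. We prove that training continues past that point, on the boundary of the stable region, and we identify the margin problem it solves there.

Our contributions are as follows.
\begin{itemize}
\item \textbf{A new SVM and convergence to it (Secs.~\ref{sec:prelim}--\ref{sec:conv}).} We introduce \eqref{edge} and prove that slightly perturbed GD approaches its KKT points (Theorem~\ref{thm:main}). The result holds for every head dimension and for any number of Hessian eigenvalues at the threshold. It assumes nothing about the trajectory after initialization.
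\item \textbf{Unperturbed gradient descent (Sec.~\ref{sec:exact}).} For almost every initialization, a directional limit with positive margin has bounded queries and is a KKT point of \eqref{edge} (Theorem~\ref{thm:exact}). The balanced growth behind the nuclear norm occurs at most on a null set.
\item \textbf{Comparison with the earlier SVMs (Sec.~\ref{sec:compare}).} The discrepancy does not shrink as $\eta\to0$, and the low-rank bias can disappear entirely (Propositions~\ref{prop:orth} and~\ref{prop:rank}).
\end{itemize}

\noindent\textbf{Overview.} Sections~\ref{sec:prelim}--\ref{sec:compare} give the setting and the results. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:disc} states limitations and open problems. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\star$ for the nuclear norm, and $\mathbb S$ for the softmax.

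\smallskip
\noindent\textbf{Optimization problem.} For $i\in[n]$ we are given a label $Y_i$, a query token $z_i\in\R^d$, and a sequence $X_i\in\R^{T\times d}$ with rows $x_{it}$. For $K,Q\in\R^{d\times m}$, a head $h$ and a loss $\ell$, the risk is
\[
\mathcal L(K,Q)=\frac1n\sum_{i=1}^n f_i(s_i),\qquad s_i=\mathbb S(X_iKQ^\top z_i),\qquad f_i(s)=\ell\big(Y_i\,h(X_i^\top s)\big).
\]

\begin{assumption}[Composition]\label{as:A}
The functions $\ell$ and $h$ are real analytic. Each $f_i$ has a local minimizer $s_i^\star$ on the simplex whose support $\mathcal O_i$ satisfies $2\le|\mathcal O_i|\le T-1$. It is nondegenerate: the Hessian of $f_i$ along the face $\mathcal O_i$ is positive definite at $s_i^\star$, and $\partial_\tau f_i(s_i^\star)>\partial_t f_i(s_i^\star)$ for $t\in\mathcal O_i$, $\tau\notin\mathcal O_i$.
\end{assumption}

\begin{assumption}[Overparameterization]\label{as:B}
The $n(T-1)$ vectors $x_{it}-x_{i1}$, $t\ge2$, are linearly independent, and so are the $n$ vectors $z_i$.
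\end{assumption}

The quadratic head of \cite[Section~6.1]{TLTO23} satisfies Assumption~\ref{as:A} on an open set of datasets (see Appendix~\ref{app:ex}). Assumption~\ref{as:B} holds for almost all datasets when $d\ge n(T-1)$, including self-attention, where $z_i=x_{i1}$. The part of $Q$ orthogonal to the $z_i$ is never trained and does not affect the risk. We discard it and take the columns of $Q$ in $\operatorname{span}\{z_i\}$.

\smallskip
\noindent\textbf{Coordinates.} Fix $t_i\in\mathcal O_i$. For $j=(i,t)$ put $z_j=z_i$ and $q_j=q_i=Q^\top z_i$, and define
\[
a_j=x_{it}-x_{it_i}\quad(t\in\mathcal O_i\setminus\{t_i\}),\qquad b_j=x_{it_i}-x_{it}\quad(t\notin\mathcal O_i).
\]
Let $N$ be the number of the $a_j$, let $\Ac$ be their span, and let $\Pi$ be the orthogonal projector onto $\Ac^\perp$. Split the parameters as
\[
K=M+A,\qquad M=\Pi K,\qquad \xi=(A,Q),\qquad\theta=(M,\xi).
\]
The attention maps are functions of
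\[
u_j(\xi)=a_j^\top AQ^\top z_j\qquad\text{and}\qquad p_j(\theta)=\exp(-b_j^\top KQ^\top z_j).
\]
They equal $s^\star$ at $(u,p)=(u^\star,0)$, where $u^\star_j=\log(s^\star_{it}/s^\star_{it_i})$. Write the excess risk as
\[
F(\theta)=\mathcal L(K,Q)-\frac1n\sum_i f_i(s_i^\star)=\Phi(u,p).
\]
By Assumption~\ref{as:A}, at $(u^\star,0)$ we have $\nabla_u\Phi=0$, $H:=\nabla_u^2\Phi\succ0$ and $c_j:=\partial_{p_j}\Phi>0$.

\smallskip
\noindent\textbf{Optimization algorithms.} We study the iterations
\begin{align}
\theta_{k+1}&=\theta_k-\eta\nabla F(\theta_k),\tag{GD}\label{gd}\\
\theta_{k+1}&=\theta_k-\eta\nabla F(\theta_k)+e^{-(|K_k|+1/\eta)^3}\zeta_k,\tag{P-GD}\label{pgd}
\end{align}
where the $\zeta_k$ are independent and uniform in the unit ball of parameter space. Along the trajectories of Theorem~\ref{thm:main}, the perturbation has size $e^{-\Theta(\log^3k)}$. Its only role is to keep the iterates from resting at an unstable point.

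\subsection{The hard-margin SVM at the edge of stability}

The multi-token SVM of \cite{TLTO23}, with a general norm as its objective, is
\begin{equation}\tag{Gen-SVM}\label{gen}
\min_W\ \|W\|_\diamond\quad\text{subj. to}\quad b_j^\top Wz_j\ge1,\quad a_j^\top Wz_j=0\quad\text{for all }j.
\end{equation}
Let $J(\xi)=Du(\xi)$ and define the \emph{sharpness} $\lambda(\xi)=\|J(\xi)^\top HJ(\xi)\|$. The map $\xi\mapsto J(\xi)$ is linear and injective, so $\sqrt\lambda$ is a norm. The \emph{stable set} is the compact set
\[
\Sc=\{\xi:\ u(\xi)=u^\star,\ \lambda(\xi)\le2/\eta\}.
\]
Our SVM ranges over $\xi=(A,Q)$ and over matrices $M$ with columns in $\Ac^\perp$:
\begin{equation}\tag{Edge-SVM}\label{edge}
\boxed{\ \min_{M,\,\xi}\ |M|\quad\text{subj. to}\quad b_j^\top MQ^\top z_j\ge1\ \text{ for all }j,\qquad \xi\in\Sc.\ }
\end{equation}
Here $AQ^\top$ is the finite component and $MQ^\top$ is the directional component. The latter is feasible for \eqref{gen}. The sharpness constraint reads $JJ^\top\preceq(2/\eta)H^{-1}$, where
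\[
(JJ^\top)_{jj'}=\ip{a_j}{a_{j'}}\ip{q_j}{q_{j'}}+\ip{z_j}{z_{j'}}\ip{A^\top a_j}{A^\top a_{j'}}.
\]
Thus for $m\ge2d$, \eqref{edge} is a semidefinite program in the Gram matrix of the rows of $K$ and $Q$.

For $\xi\in\Sc$ and a vector of weights $\alpha$, put
\[
\Nc(\xi)=\operatorname{range}J(\xi)^\top+\big\{\beta v:\ v\in\partial\lambda(\xi),\ \beta\ge0,\ \beta(2-\eta\lambda(\xi))=0\big\},\qquad G_\alpha=\sum_j\alpha_jb_jz_j^\top.
\]
A feasible $(M,\xi)$ is a \emph{KKT point} if, for some $\alpha\ge0$ supported on the tight margin constraints,
\begin{equation}\label{kkt}
M=\Pi G_\alpha Q\qquad\text{and}\qquad(0,G_\alpha^\top M)\in\Nc(\xi).
\end{equation}

\section{Convergence of Gradient Descent}\label{sec:conv}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold and $m\ge1$. There is a neighborhood $U$ of $(s_i^\star)_{i=1}^n$ with the following property. Let $\theta_0$ have its attention maps in $U$, and let $0<\eta\le\eta_0(\theta_0)$. With probability at least $1-\eta$, the iterates of \eqref{pgd} satisfy:
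\begin{enumerate}
\item[(i)] The attention maps converge to $(s_i^\star)$. We have $|\xi_k|\le C/\sqrt\eta$ for all $k$, and $|K_k|/\log k\to1/\gamma$ for some $\gamma\in(0,\infty)$.
\item[(ii)] The largest eigenvalue of $\nabla^2F(\theta_k)$ converges to $2/\eta$.
\item[(iii)] Every limit point of $(K_k/\log k,\xi_k)$ is feasible for \eqref{edge} and has objective $1/\gamma$. For every limit point $\bar M$ of $K_k/\log k$, some limit point $(\bar M,\bar\xi)$ is a KKT point.
\end{enumerate}
\end{theorem}

The initialization is fixed before the step size and may be perfectly balanced. Gradient flow from the same point conserves $|K|^2-|Q|^2$, whereas here this difference tends to infinity. So the limits $\eta\to0$ and $k\to\infty$ do not commute.

The mechanism is as follows. The masked tokens push both factors outward. Once $\lambda$ reaches $2/\eta$, small oscillations in the weights of the selected tokens push $\xi$ back into $\Sc$. The block $M$ does not enter $\lambda$ and keeps growing. It alone then scales the margin, which is why it alone appears in the objective.

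The main difficulty is that the oscillations recur for infinite time. Their accumulated effect must be smaller than the gain in margin, which itself tends to zero. We construct a Lyapunov function around every strictly stable point (Lemma~\ref{lem:fejer}) and use it to show that the relative errors are exponentially small in $|K|$. A normalized margin is then nondecreasing along a sequence of checkpoints. This also yields a local guarantee near any feasible point, including a global minimizer.

\begin{corollary}\label{cor:local}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold and $\eta$ is sufficiently small. For every feasible point $(M^\circ,\xi^\circ)$ of \eqref{edge} and every $\delta>0$, there is a nonempty open set of initializations from which the conclusions of Theorem~\ref{thm:main} hold with $1/\gamma\le|M^\circ|+\delta$.
\end{corollary}

\section{Implicit Bias Without Perturbation}\label{sec:exact}

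The perturbation is not the source of the new bias. The next theorem concerns exact GD and assumes convergence in direction. Its hypotheses allow $\xi_k$ to diverge.

\begin{theorem}\label{thm:exact}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold and $\eta$ is sufficiently small, depending only on the problem. For almost every $\theta_0$, the following is true of \eqref{gd}. Suppose that the attention maps converge to $(s_i^\star)$, that $\xi_k/(1+|\xi_k|)$ converges, and that
\begin{equation}\label{posmargin}
\liminf_{k\to\infty}\ \min_j\ b_j^\top K_kQ_k^\top z_j\big/|\theta_k|>0.
\end{equation}
Then $\xi_k$ converges to a point $\bar\xi\in\Sc$. If $K_k/|K_k|$ also converges, then $(K_k/\log k,\xi_k)$ converges to a KKT point of \eqref{edge}, and $\lambda(\bar\xi)=2/\eta$.
\end{theorem}

Consider a trajectory that learns $(s_i^\star)$ while $(K_k,Q_k)$ converges in direction to a factorization of a solution of \eqref{gen}. This is what the nuclear-norm picture predicts. Such a trajectory meets the hypotheses and has $|Q_k|\to\infty$, so it starts in a null set.

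\section{Comparison with the Frobenius and Nuclear-Norm SVMs}\label{sec:compare}

Problem \eqref{edge} differs from \eqref{gen} in both its constraints and its objective. In \eqref{gen}, two tokens selected in sequence $i$ must look alike to the query $z_i$. In \eqref{edge} we have $a_j^\top MQ^\top=0$, so they look alike to every query.

\begin{proposition}\label{prop:orth}
For every $\delta>0$ there is a nonempty open set of datasets with $n=2$, $T=3$, $d=4$, satisfying Assumptions~\ref{as:A} and~\ref{as:B} for a quadratic head, on which the following holds. For every $\eta$, every feasible point of \eqref{edge}, and every solution $W$ of \eqref{gen} in the Frobenius or nuclear norm,
\[
|\ip{MQ^\top}{W}|\le\delta\,|MQ^\top|\,|W|.
\]
In particular, this bound applies to every limit direction of $K_kQ_k^\top$ in Theorem~\ref{thm:main}.
\end{proposition}

To compare the objectives, suppose the selected tokens receive equal weights, so that $u^\star=0$. Then $A=0$ is optimal. By homogeneity, the optimal $W=MQ^\top$ minimizes
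\[
\min_{MQ^\top=W}|M|\sqrt{\lambda(0,Q)}\qquad\text{in place of}\qquad\|W\|_\star=\min_{KQ^\top=W}|K|\,|Q|.
\]
This objective does not depend on $\eta$, but it depends on which tokens are composed. For instance, let each sequence select two tokens and let $H=I$. If the $a_j$ are orthonormal, then $\sqrt{\lambda(0,Q)}=\max_i|q_i|$. If instead the $a_j$ approach a common unit vector and the $z_i$ are orthonormal, then $\sqrt{\lambda(0,Q)}\to\|Q\|$ and the objective tends to $|W|$. The factorized model can therefore have the bias of the unfactorized one.

\begin{proposition}\label{prop:rank}
For all $m\ge n\ge2$ and $\delta>0$ there is a dataset satisfying Assumptions~\ref{as:A} and~\ref{as:B} with the following properties. The nuclear-norm solution of \eqref{gen} is unique and has rank one. For every sufficiently small $\eta$, from a nonempty open set of initializations and with probability at least $1-\eta$, every limit direction of $K_kQ_k^\top$ under \eqref{pgd} has rank $n$ and has correlation at least $1-\delta$ with the Frobenius solution.
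\end{proposition}

\section{Related Work}\label{sec:related}

\subsection{Implicit bias and attention}

The max-margin bias of GD was established for linear models in \cite{SHN18}, and the split into finite and directional components appears in \cite{JT19}. The connection with attention is due to \cite{TLZO23,TLTO23}. For next-token prediction, the split is proved for $W$-parameterized attention in \cite{LHI24} and for linear models in \cite{Thr24}. In both, the curvature is bounded. For factorized models, the nuclear norm arises from weight penalties \cite{SRJ04,TLTO23,ZBVT24} or from gradient flow \cite{SCWZ24}, and neither involves a step size. The analysis of GD on $(K,Q)$ is listed as open in \cite{TLTO23}.

Our margin argument adapts that of Lyu and Li \cite{LL20}, who also assume that the data have been fitted and obtain KKT points. The conditional form of Theorem~\ref{thm:exact} follows \cite{GLSS18}.

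\subsection{The edge of stability}

Cohen et al.\ \cite{CKL21} observed that the sharpness settles near $2/\eta$. The idea that GD then behaves like projected descent on the stable set is due to Damian, Nichani and Lee \cite{DNL23}, who treat one unstable eigenvalue under assumptions on the trajectory. Central flows \cite{CDT25} extend this description to several eigenvalues; see \cite{Ber26,Avg26} for recent derivations. Tangential and normal coordinates around a manifold of minimizers, which we also use, give convergence rates for least squares in \cite{MMP25}; see also \cite{MV26}. We do not claim this mechanism as new. Our contribution is to follow it for infinite time along diverging weights and to identify the margin problem that results.

For logistic regression, large steps preserve the max-margin direction \cite{WBL23}; see \cite{TME26} for self-stabilization in classification. For matrix factorization with square loss, large steps balance the factors \cite{WCZT22}. In our setting, arbitrarily small steps change the direction and unbalance the factors. Our arguments for leaving unstable points adapt \cite{LSJR16} and the coupling of \cite{JGN17}.

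\section{Discussion and Open Problems}\label{sec:disc}

When attention composes tokens, the curvature of the finite component limits the queries, and this limit determines the directional component. The regularization path and gradient flow do not see this coupling. Several questions remain.
\begin{itemize}
\item \textbf{Exact gradient descent.} Theorem~\ref{thm:main} uses a perturbation, and Theorem~\ref{thm:exact} assumes convergence. We do not know whether Theorem~\ref{thm:main} holds for \eqref{gd} from almost every initialization that fits the data.
\item \textbf{Global optimality.} We obtain KKT points, and we do not prove that the limit point is unique. For wide heads, is the limit a solution of the semidefinite program?
\item \textbf{Time scales.} For small $\eta$, the edge is reached only after the excess risk has fallen below $\exp(-\eta^{-c})$. Larger steps, normalized GD and adaptive methods need a separate analysis.
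\item \textbf{Mixed data.} A sequence that selects one token puts no constraint on its query. Datasets with both kinds of sequences may lead to a hierarchy of SVMs.
\end{itemize}

\appendix

\paragraph{Roadmap.} Appendix~\ref{app:aux} collects the local estimates. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:local}. Appendix~\ref{app:exact} proves Theorem~\ref{thm:exact}, and Appendix~\ref{app:ex} proves the two propositions.

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Conventions}

Unless stated otherwise, the constants $c,C>0$ depend only on the problem (the data, $\ell$, $h$, $s^\star$ and $m$), and $\eta$ is sufficiently small. Define
\[
\varphi(\xi)=\Phi(u(\xi),0),\quad\Psi(\xi)=\xi-\eta\nabla\varphi(\xi),\quad\Mc=\{u=u^\star\},\quad\E=\sum_jc_jp_j,\quad\Lambda=-\log\E.
\]
On $\Mc$ we have $\nabla\varphi=0$ and $\nabla^2\varphi=J^\top HJ$. In terms of the probability weights $\alpha_j=c_jp_j/\E$, the gradient $g=\nabla\Lambda$ has blocks
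\[
g_M=\Pi G_\alpha Q,\qquad g_\xi=\big((I-\Pi)G_\alpha Q,\ G_\alpha^\top K\big).
\]

Put $\rho=|M|+1/\eta$, and write $\Ot(r)$ for a quantity of norm at most $\rho^Cr$. Call $\theta$ \emph{deep} if $\eta\lambda(\xi)\le3$ and $\Lambda\ge\rho^\nu$. The small constant $\nu\in(0,1)$ is chosen in Appendix~\ref{app:main}. At a deep point, any fixed positive power of $\E$ is smaller than any fixed negative power of $\rho$, because $\rho\ge1/\eta$ is large. Also $|\xi|\le C\eta^{-1/2}$, $|K|\le\rho$ and $\Lambda\le C\rho^2$.

Every sequence has a masked token, and $b_j^\top Kq_j\ge\Lambda-C$. The families $(a_j)$ and $(\Pi b_j)$ are linearly independent. At a deep point we therefore have, with $c$ independent of $\nu$,
\begin{equation}\label{lower}
\min_i|q_i|\ge c\Lambda/\rho,\qquad JJ^\top\succeq c\min_i|q_i|^2\,I,\qquad|g_M|\ge c\min_i|q_i|.
\end{equation}

``Near a deep point'' means within $\rho^{-C}$ of a deep point at which $|u-u^\star|\le\rho^{-C}$, for a large fixed $C$. There, $\Mc$ is a manifold with tangent space $\ker J$. Since $u$ is quadratic, \eqref{lower} and the implicit function theorem show that the nearest-point projection $\pi$ onto $\Mc$ is well defined and has derivatives $\Ot(1)$ of every fixed order. The same bound holds for the derivatives of $\varphi$ and $\Lambda$. We write
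\[
\xi=x+y,\qquad x=\pi(\xi).
\]
Then $|y|=\Ot(|u-u^\star|)$ and $|u-u^\star|=\Ot(|y|)$. The nonzero eigenvalues of $\eta\nabla^2\varphi(x)$ are at least some $\kappa=\rho^{-C}$.

\subsection{Geometry of the stable set}

Call $v$ \emph{admissible} at $\xi\in\Sc$ if $J(\xi)v=0$ and, in case $\eta\lambda(\xi)=2$, the directional derivative $\lambda'(\xi;v)$ is negative.

\begin{lemma}\label{lem:geom}
\textup{(a)} Near a deep point, if $x\in\Mc$ and $\eta\lambda(x)\le2+\delta$ with $0<\delta\le\rho^{-C}$, then some $w\in\Mc$ has $|w-x|=\Ot(\delta)$ and $\eta\lambda(w)\le2-\delta$.

\textup{(b)} For $\xi\in\Sc$, we have $e\in\Nc(\xi)$ if and only if $\ip ev\le0$ for all admissible $v$.

\textup{(c)} If $(0,G_\alpha^\top M)\in\Nc(\xi)$ and $\ip{G_\alpha}{MQ^\top}>0$, then $\eta\lambda(\xi)=2$.
\end{lemma}

\begin{proof}
Let $x=(A,Q)\in\Mc$ have $\eta\lambda(x)\ge1$. By Assumption~\ref{as:B}, the vectors $A^\top a_j$ and $q_i$ are linear coordinates for $x$. Define a variation $v_0$ sequence by sequence. If $|q_i|\le1$, vary $q_i$ by $2q_i$. Otherwise vary each $A^\top a_j$ of that sequence by $2u_j^\star q_i/|q_i|^2$. Then $|v_0|\le C$ and $J(x)v_0=2u^\star=J(x)x$. So $v=v_0-x$ lies in $\ker J(x)$, and for $t\in[0,1]$,
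\begin{equation}\label{slater}
\sqrt{\lambda(x+tv)}\le(1-t)\sqrt{\lambda(x)}+Ct\le(1-2t/3)\sqrt{\lambda(x)}.
\end{equation}

(a) If $\eta\lambda(x)<1$, take $w=x$. Otherwise take $w=\pi(x+2\delta v)=x+2\delta v+\Ot(\delta^2)$. Then $\eta\lambda(w)\le(1-\delta)^2(2+\delta)\le2-\delta$.

(b) This is clear if $\eta\lambda(\xi)<2$. Otherwise, by \eqref{slater}, the projection of $\partial\lambda(\xi)$ onto $\ker J$ is a compact convex set that avoids $0$. It generates a closed cone, whose polar in $\ker J$ is the closure of the set of admissible directions. The bipolar theorem gives the claim.

(c) The vector $(-A,Q)$ lies in $\ker J$ and has inner product $\ip{G_\alpha}{MQ^\top}>0$ with $(0,G_\alpha^\top M)$. Hence the latter is not in $\operatorname{range}J^\top$.
\end{proof}

\subsection{A Lyapunov function around every strictly stable point}

For $w\in\Mc$ define
\[
V_w(\xi)=|x-w|^2+\tfrac12|y|^2+\tfrac\eta4D^3\varphi(x)[y,y,y].
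\]

\begin{lemma}\label{lem:fejer}
Near a deep point, let $w\in\Mc$ have $\eta\lambda(w)\le2-\delta$, and let $r=|\xi-w|$ satisfy $r^2\le\rho^{-C}\delta$. Then $r^2/4\le V_w(\xi)\le2r^2$, and
\[
\nabla V_w(\xi)=2(\xi-w)+\Ot(|y|+r^2),\qquad V_w(\Psi(\xi))\le V_w(\xi)-\tfrac18\kappa\delta|y|^2.
\]
\end{lemma}

\begin{proof}
Let $P$ be the tangent projector at $x$. We have $|y|\le r$, $|x-w|\le2r$, $(I-P)(w-x)=\Ot(r^2)$ and $D\pi(\xi)=P+\Ot(|y|)$. These give the bounds on $V_w$ and the formula for its gradient.

Put $S_x=2I-\eta\nabla^2\varphi(x)$, define $S_w$ likewise, and let $\omega=D^3\varphi(x)[y,y,\cdot]$. Taylor's formula gives
\[
\Psi(\xi)=x+(S_x-I)y-\tfrac\eta2\omega+\Ot(|y|^3).
\]
The vector $(S_x-I)y$ is normal at $x$, so $\pi(x+(S_x-I)y)=x$. Hence $\Psi(\xi)=x^++y^+$ with
\begin{equation}\label{xy}
x^+=x-\tfrac\eta2P\omega+\Ot(|y|^3),\qquad y^+=(S_x-I)y-\tfrac\eta2(I-P)\omega+\Ot(|y|^3).
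\end{equation}
The first term of $V_w$ changes by
\[
\eta\ip\omega{w-x}+\Ot(r^2|y|^2)=\ip y{(S_x-S_w)y}+\Ot(r^2|y|^2).
\]
Up to errors $\Ot(|y|^2|S_xy|+|y|^4)$, the second and third terms change by
\[
\tfrac12|S_xy|^2-\ip y{S_xy}+\tfrac\eta2\ip\omega y\qquad\text{and}\qquad-\tfrac\eta2\ip\omega y.
\]
The cubic terms cancel. Since $S_xy=S_wy+\Ot(r|y|)$, the total change is
\[
-\ip y{S_wy}+\tfrac12|S_wy|^2+\Ot\big(r|y||S_wy|+r^2|y|^2\big).
\]
The matrix $S_w$ equals $2I$ on the tangent space at $w$ and has spectrum in $[\delta,2-\kappa]$ on the normal space. The component of $y$ tangent at $w$ is $\Ot(r|y|)$. Thus $|S_wy|^2\le(2-\kappa)\ip y{S_wy}+\Ot(r^2|y|^2)$. By Young's inequality the total change is at most
\[
-\tfrac\kappa4\ip y{S_wy}+\Ot(r^2|y|^2)\le-\tfrac18\kappa\delta|y|^2.\qedhere
\]
\end{proof}

This proof does not involve $M$. For fixed $\eta$, in a neighborhood of a fixed point of $\Sc$ with all $q_i\ne0$, the lemma therefore holds with constants in place of the powers of $\rho$.

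\subsection{The force exerted by the masked tokens}

Differentiating $F-\varphi=\Phi(u,p)-\Phi(u,0)$ gives
\begin{equation}\label{force}
\nabla(F-\varphi)=(0,J^\top v)+\sum_j\big(c_j+O(|u-u^\star|+\E)\big)\nabla p_j,\qquad|v|\le C\E.
\end{equation}
Near a deep point the perturbation in \eqref{pgd} is smaller than $\E^2$, because $\Lambda\le C\rho^2$. So one step gives
\begin{equation}\label{step}
M^+=M+\eta\E\big(g_M+\Ot(|y|+\E)\big),\qquad\xi^+=\Psi(\xi)-\eta J^\top v+\eta\E\big(g_\xi+\Ot(|y|+\E)\big).
\end{equation}
Since $u$ is quadratic, $J(\xi)(\xi-w)=u(\xi)-u^\star+u(\xi-w)=\Ot(|y|+r^2)$. Under the hypotheses of Lemma~\ref{lem:fejer}, it follows that
\begin{equation}\label{star}
V_w(\xi^+)\le V_w(\xi)-\tfrac18\kappa\delta|y|^2+2\eta\E\Big(\ip{g_\xi}{\xi-w}+\Ot(|y|+r^2+\E)\Big).
\end{equation}
In statements about a starting time $k$, the symbols $\E,\Lambda,\rho,g$ refer to $\theta_k$.

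\begin{lemma}\label{lem:drift}
Let $\theta_k$ be deep, $\dist(\xi_k,\Sc)\le\delta$ and $(\delta+L\E)^2\le\rho^{-C}\delta$. Then
\[
|\theta_l-\theta_k|=\Ot\big(\delta+(l-k)\E\big)\quad(k\le l\le k+L),\qquad\sum_{k\le l<k+L}|y_l|^2=\Ot\big((\delta+L\E)^2/\delta\big).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:geom}(a) gives $w\in\Mc$ within $\Ot(\delta)$ of $\xi_k$ with $\eta\lambda(w)\le2-\delta$. As long as \eqref{star} applies and $\E(\theta_l)\le2\E$, each step raises $\sqrt{V_w}$ by at most $\Ot(\E)$ and moves $M$ by $\Ot(\E)$. The resulting displacement bound preserves both conditions, so it holds up to time $k+L$ by induction. Summing \eqref{star} gives the second bound.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $B$ be symmetric, with no eigenvalue of modulus in $(\beta,\beta+\Delta)$, where $\beta\ge0$. Let $P$ be the spectral projector for the moduli at least $\beta+\Delta$. If $|PD|\ge|(I-P)D|$ and $|D^+-BD|\le\Delta|D|/4$, then
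\[
|PD^+|\ge(\beta+\Delta/2)|PD|\ge|(I-P)D^+|.
\]
\end{lemma}

\begin{proof}
The error $|D^+-BD|$ is at most $\Delta|PD|/2$. Apply the triangle inequality to each component.
\end{proof}

\section{Convergence of Gradient Descent}\label{app:main}

\subsection{The iterates stay close to the stable set}

Put $\eps=\E^{1/12}$. Call time $k$ \emph{calm} if $\dist(\xi_k,\Sc)\le\eps$. Call it \emph{unlucky} if $\theta_k$ is deep and
\[
k+1\le e^{\rho^3},\qquad|u-u^\star|\le\eps^3,\qquad\eta\lambda(\xi_k)\ge2+\eps^2,\qquad|\theta_l-\theta_k|\le\eps^3\ \text{ for }k\le l\le k+\eps^{-5/2}.
\]

\begin{lemma}\label{lem:luck}
With probability at least $1-\eta$, no time is unlucky.
\end{lemma}

\begin{proof}
Condition on a $\theta_k$ that meets the conditions concerning time $k$, and on all $\zeta_l$ with $l>k$. Let $B=I-\eta J^\top HJ$ at $\xi_k$, extended by the identity on $M$. At most $N$ eigenvalues of $B$ have modulus above $1$, and $\|B\|\ge1+\eps^2$. So Lemma~\ref{lem:cone} applies with $\Delta=\eps^2/N$, some $\beta\ge1$, and $P\ne0$. Fix a unit vector $v$ in the range of $P$.

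On the ball of radius $\eps^3$ about $\theta_k$ we have $I-\eta\nabla^2F=B+\Ot(\eps^3)$, and the radius of the perturbation is $\eps^3$-Lipschitz. Suppose two values $\zeta,\zeta'$ of $\zeta_k$ differ by a multiple of $v$ and both make $k$ unlucky. Both trajectories stay in the ball, so Lemma~\ref{lem:cone} applies to their difference at every step after the first. The radius at time $k$ is at least $e^{-8\rho^3}$. Hence
\[
e^{-8\rho^3}|\zeta-\zeta'|\,\big(1+\eps^2/(2N)\big)^{\eps^{-5/2}-2}\le1.
\]
Since $\eps^{-1/2}$ exceeds every fixed power of $\rho$, Fubini's theorem along lines parallel to $v$ bounds the conditional probability by $e^{-3\rho^3}\le e^{-\eta^{-3}}(k+1)^{-2}$. Now sum over $k$.
\end{proof}

From here on we assume that no time is unlucky. The rest of the argument is deterministic.

\begin{lemma}\label{lem:calm}
Suppose $k$ is calm, $\Lambda\ge\frac32\rho^\nu$ and $k\le e^{\rho^3/2}$. Then $\dist(\xi_l,\Sc)=\Ot(\eps)$ for $k\le l\le k+\eps^{-9}$, and some time in $(k,k+\eps^{-9}]$ is calm.
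\end{lemma}

\begin{proof}
Lemma~\ref{lem:drift} with $\delta=\eps$ and $L=\lfloor\eps^{-9}\rfloor$ gives the first claim. It also gives $\E(\theta_l)=(1+\Ot(\eps))\E$ and $\sum|y_l|^2=\Ot(\eps)$.

The window $(k,k+L)$ contains at least $\eps^{-6}/2$ disjoint intervals of length $\lceil\eps^{-3}\rceil$. On one of them, starting at time $l$, the sum of the $|y|^2$ is $\Ot(\eps^7)$. On this interval $y=\Ot(\eps^{7/2})$, and by \eqref{xy} and \eqref{step} the pair $(M,x)$ moves by $\Ot(\eps^7+\eps^{-3}\E)$. So the iterates stay within $\Ot(\eps^{7/2})$ of $\theta_l$. Since $l$ is not unlucky, $\eta\lambda(\xi_l)\le2+2\eps^2$. Lemma~\ref{lem:geom}(a), applied to $x_l$, gives $\dist(\xi_l,\Sc)=\Ot(\eps^2)$. Thus $l$ is calm.
\end{proof}

\subsection{Progress over a block of iterations}

At a deep point $\theta_k$ put $L=\lceil\E^{-23/24}\rceil$ and $\mu=\eta\E L$, so that $\eps=\Ot(\mu^2)$. We measure how far $\xi_k$ is from being stationary for $\Lambda$ on $\Sc$ by
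\[
\Gc=\max\Big\{0,\ \max_{w\in\Sc}\Big(\frac{\ip{g_\xi}{w-\xi_k}}\mu-\frac{|w-\xi_k|^2}{\mu^2}\Big)\Big\}.
\]

\begin{lemma}\label{lem:prog}
Let $\theta_k$ be deep and $\dist(\xi_l,\Sc)=\Ot(\mu^2)$ for $k\le l\le k+L$. Then for some $l\in(k,k+L]$, with $\tau=\eta\E(l-k)$,
\[
M_l-M_k=\tau\big(g_M+\Ot(\mu)\big),\qquad|\xi_l-\xi_k|\le\tau(4|g_\xi|+1),
\]
\[
\Lambda(\theta_l)-\Lambda(\theta_k)\ge\tau\big(|g_M|^2+\Gc-\Ot(\mu^{1/4})\big).
\]
\end{lemma}

\begin{proof}
Put $\delta=\mu^{7/4}$ and $\tau_l=\eta\E(l-k)$. By Lemma~\ref{lem:drift}, $|\theta_l-\theta_k|=\Ot(\delta+\tau_l)$ on the block. Hence $\E(\theta_l)g(\theta_l)=\E\cdot(g+\Ot(\mu))$, and \eqref{step} gives the formula for $M_l$. For any $w\in\Mc$ within $\Ot(\mu)$ of $\xi_k$ with $\eta\lambda(w)\le2-\delta$, inequality \eqref{star} becomes
\begin{equation}\label{frozen}
V_w(\xi_{l+1})\le V_w(\xi_l)+2\eta\E\big(\ip{g_\xi}{\xi_l-w}+\Ot(\mu^2)\big).
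\end{equation}

First take $w$ within $\Ot(\delta)$ of $\xi_k$. Using $|\xi_l-w|\le2\sqrt{V_w(\xi_l)}$, induction gives
\[
\sqrt{V_w(\xi_l)}\le2\tau_l|g_\xi|+\Ot(\delta+\mu\sqrt{\tau_l}).
\]
This proves the bound on $|\xi_l-\xi_k|$ whenever $\tau_l\ge\mu^{3/2}$.

Next let $w_0\in\Sc$ attain $\Gc$ if $\Gc>0$, and let it be nearest to $\xi_k$ otherwise. In both cases $|w_0-\xi_k|=\Ot(\mu)$. Lemma~\ref{lem:geom}(a) provides $w$ within $\Ot(\delta)$ of $w_0$ for which \eqref{frozen} holds. Sum \eqref{frozen} over the block, and use $V_w\ge0$ and $V_w(\xi_k)\le2|w-\xi_k|^2$. This gives
\[
\frac1L\sum_{l=k}^{k+L-1}\ip{g_\xi}{\xi_l-\xi_k}\ \ge\ \ip{g_\xi}{w-\xi_k}-\frac{|w-\xi_k|^2}\mu-\Ot(\mu^2)\ \ge\ \mu\Gc-\Ot(\mu^{7/4}).
\]
The indices with $\tau_l<\mu^{3/2}$ form a fraction at most $2\mu^{1/2}$ of the block, and they contribute $\Ot(\mu^2)$ to the left side. So some $l$ with $\tau=\tau_l\in[\mu^{3/2},\mu]$ satisfies
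\[
\ip{g_\xi}{\xi_l-\xi_k}\ge\mu\Gc-\Ot(\mu^{7/4})\ge\tau\big(\Gc-\Ot(\mu^{1/4})\big).
\]
Expanding $\Lambda$ at $\theta_k$, with remainder $\Ot(\tau^2)$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: Reaching a deep point at a calm time.} On a small ball $\mathcal U$ about $(u^\star,0)$, for $p\ge0$,
\[
\Phi\asymp|u-u^\star|^2+|p|,\qquad|\nabla_u\Phi|+\sum_jp_j\partial_{p_j}\Phi\ge c\Phi.
\]
Let $U$ consist of the attention maps with $(u,p)\in\mathcal U$ and $\Phi<F_0$. We take $F_0$ small, and in particular so small that these points lie in the concentric ball of half the radius. On $U$ each logit gap $b_j^\top Kq_j$ is at least $\frac12\log(1/F)$, so $|q_i|\ge c\log(1/F)/|\theta|$. Moreover
\[
\nabla_KF=\sum_j\partial_{u_j}\Phi\;a_jq_j^\top-\sum_jp_j\partial_{p_j}\Phi\;b_jq_j^\top,
\]
and the $a_j$ and $b_j$ are jointly linearly independent. Therefore
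\begin{equation}\label{pl}
|\nabla F|\ge cF\log(1/F)/|\theta|\qquad\text{on }U.
\end{equation}

Everywhere, $|\nabla F|\le C|\theta|$ and $\|\nabla^2F\|\le C(1+|\theta|^2)$. Suppose the maps of $\theta_k$ lie in $U$ and $|\theta_k|^2\le c_0/\eta$, with $c_0$ small. One step changes each logit by at most $Cc_0$, so $(u,p)$ stays in $\mathcal U$. Since $F\ge e^{-C/\eta}$, \eqref{pl} shows that the perturbation is below $\eta|\nabla F|/10$. Taylor's formula then gives
\[
F(\theta_{k+1})\le F(\theta_k)-\tfrac12|\nabla F(\theta_k)|\,|\theta_{k+1}-\theta_k|,
\]
so the maps stay in $U$. By \eqref{pl}, $\log(1/F)$ is multiplied by at least $1+c|\theta_{k+1}-\theta_k|/|\theta_k|$. Hence $\log(1/F)/|\theta|^{c_1}$ is nondecreasing for some $c_1\in(0,1]$.

Each such step lowers $F$ by at least $e^{-C/\eta}$, so $|\theta_k|^2$ exceeds $c_0/\eta$ within $e^{C/\eta}$ steps. At the first such time, $\eta\lambda\le1/2$, $\rho\le2/\eta$ and $\log(1/F)\ge c(\theta_0)\,\eta^{-c_1/2}$. Take $\nu\le c_1/3$. Since $\E\le CF$, we get $\Lambda\ge3\rho^\nu$ for $\eta\le\eta_0(\theta_0)$. Also $y=\Ot(\sqrt F)$.

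While $\eta\lambda(x)\le1$, \eqref{xy} and \eqref{step} give $|y^+|\le(1-\kappa)|y|+\Ot(|y|^2+\E)$. After $\lceil\rho^3/\kappa\rceil$ further steps, $y=\Ot(\E)$ and $\theta$ has moved by $\Ot(\sqrt F)$. We have reached a calm time $k_1\le e^{C/\eta}$ with $\Lambda\ge2\rho^\nu$.

\smallskip
\noindent\textbf{Step 2: Checkpoints.} We construct times $k_1<k_2<\cdots$ such that, at each checkpoint $k$,
\begin{equation}\label{inv}
\Lambda\ge2\rho^\nu,\qquad k\le k_1+e^{2\Lambda},
\end{equation}
and $[k_1,k]$ is covered by windows of Lemma~\ref{lem:calm}. This holds for $k_1$.

Given a checkpoint $k$, we have $\dist(\xi_k,\Sc)=\Ot(\eps)$. Lemma~\ref{lem:drift} with $\delta=\mu^{7/4}$ shows that $\theta$ moves by $\Ot(\mu)$ in the next $L$ steps. By \eqref{inv} and $\Lambda\le C\rho^2$, Lemma~\ref{lem:calm} applies at every calm time of this block. Its windows therefore cover the block, and Lemma~\ref{lem:prog} applies. We take the time $l$ of that lemma as the next checkpoint.

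Write $\Delta$ for the change from one checkpoint to the next. By \eqref{lower},
\[
\Delta\Lambda\ge\tfrac12\tau|g_M|^2\ge c_2\,(\Lambda/\rho)\,|\Delta\rho|.
\]
Fix $\nu=\min(c_1/3,c_2)$. Then $\Lambda/\rho^\nu$ does not decrease. Also $\Delta\Lambda\ge c\eta\E(l-k)/\rho^2\ge\E^2(l-k)$, so $\Delta(e^{2\Lambda})\ge l-k$. This proves \eqref{inv} at time $l$.

By \eqref{inv}, $\Lambda\to\infty$. Hence $\dist(\xi_k,\Sc)\to0$, the attention maps converge to $s^\star$, and $R:=|M|\to\infty$. The displacement within a block tends to zero, so limit points may be taken along checkpoints.

\smallskip
\noindent\textbf{Step 3: The normalized margin increases.} From now on $\eta$ is fixed and constants may depend on it. Let $\Gamma(M,Q)=\min_jb_j^\top MQ^\top z_j$. Since $\xi$ is bounded, $|\Lambda-\Gamma|\le C_0-1$ for some $C_0$. Put
\[
\widetilde\gamma=(\Lambda-C_0)/R,\qquad\widehat M=M/R,\qquad g_r=\ip{g_M}{\widehat M},\qquad g_\perp=g_M-g_r\widehat M.
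\]
Then $Rg_r=\sum_j\alpha_jb_j^\top MQ^\top z_j\ge\Gamma$, so $g_r\ge\widetilde\gamma+1/R$. Eventually $\widetilde\gamma>0$, and then $g_r(g_r-\widetilde\gamma)\ge R^{-2}$, which dominates $\Ot(\mu^{1/4})$. Since $\Delta R=\tau(g_r+\Ot(\mu))$, Lemma~\ref{lem:prog} gives
\begin{equation}\label{mono}
\Delta\widetilde\gamma=\frac{\Delta\Lambda-\widetilde\gamma\,\Delta R}{R+\Delta R}\ \ge\ \frac\tau{2R}\big(|g_\perp|^2+\Gc\big).
\end{equation}
As $\widetilde\gamma$ is bounded, it converges to some $\gamma>0$.

By \eqref{step}, each late iteration increases $R$ by an amount of order $\E=e^{-(\gamma+o(1))R}$. So $e^{\gamma'R}$ eventually grows by at least $1$ per step if $\gamma'>\gamma$, and by at most $1$ if $0<\gamma'<\gamma$. Hence $R_k/\log k\to1/\gamma$. Together with $\Gamma/R\to\gamma$, this proves (i) and the first sentence of (iii).

\smallskip
\noindent\textbf{Step 4: Stationarity.} We use two observations.

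\emph{(a) Suppose that along some checkpoints $(\widehat M,\xi,\alpha)\to(M',\bar\xi,\bar\alpha)$ and $\Gc/R^2\to0$. Then $\bar\alpha$ is supported on the indices attaining $\Gamma(M',\bar Q)=\gamma$, and $e:=(0,G_{\bar\alpha}^\top M')\in\Nc(\bar\xi)$.}

The first claim holds because $R\to\infty$. For the second, note that $g_\xi/R\to e$. If $e\notin\Nc(\bar\xi)$, Lemma~\ref{lem:geom}(b) gives an admissible $v$, which we scale so that $\ip ev>|v|^2$. Let $x'\in\Sc$ be nearest to $\xi$, and put $w=\pi(x'+R\mu v)$. All $\bar q_i$ are nonzero because $\gamma>0$, so $\Mc$ is smooth at $\bar\xi$. Since $|x'-\xi|=\Ot(\mu^2)$, both $w-x'$ and $w-\xi$ equal $R\mu(v+o(1))$. If $\eta\lambda(\bar\xi)=2$, upper semicontinuity of the directional derivative of the convex function $\lambda$ gives $\lambda(w)\le\lambda(x')$ eventually. If $\eta\lambda(\bar\xi)<2$, then $\eta\lambda(w)<2$ eventually. In both cases $w\in\Sc$, so $\Gc/R^2\ge\ip ev-|v|^2-o(1)$. This is a contradiction.

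\emph{(b) Suppose a quantity moves by at most $C\sigma$ between checkpoints, where the weights $\sigma$ have infinite sum. Suppose $\Delta\widetilde\gamma\ge c\sigma$ at all late checkpoints at which it lies in an open set $\Omega$. Then it has no limit point in $\Omega$.}

Indeed, the moves that start in $\Omega$ have finite total length, because $\widetilde\gamma$ is bounded and nondecreasing. If there were a limit point in $\Omega$, the quantity would eventually remain in $\Omega$, and $\sum\sigma$ would be finite.

Since $\Delta R\le C\tau$ and $R\to\infty$, both $\sum\tau/R$ and $\sum\tau R$ diverge. Let $M'$ be a limit point of $\widehat M$. Apply (b) to $\widehat M$, with $\sigma=\tau/R$ and shrinking neighborhoods of $M'$. By \eqref{mono}, there are checkpoints along which $\widehat M\to M'$, $g_\perp\to0$ and $\Gc\to0$. Pass to a subsequence on which $(\xi,\alpha)$ converges. Then $\Pi G_{\bar\alpha}\bar Q=\gamma M'$. By (a), the point $(M'/\gamma,\bar\xi)$ satisfies \eqref{kkt} with multipliers $\bar\alpha/\gamma^2$. This proves (iii).

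Finally, fix $\delta>0$ and let $\Omega=\{\eta\lambda<2-\delta\}$. By (a) and Lemma~\ref{lem:geom}(c), $\Gc\ge cR^2$ at all late checkpoints with $\xi\in\Omega$. Lemma~\ref{lem:prog} gives $|\Delta\xi|\le C\tau R$. So (b), with $\sigma=\tau R$, shows that $\xi_k$ has no limit point in $\Omega$. Hence $\lambda(\xi_k)\to2/\eta$. The Hessian $\nabla^2F(\theta_k)$ differs by $o(1)$ from $J^\top HJ$, extended by zero on $M$. This proves (ii).\qed

\subsection{Proof of Corollary~\ref{cor:local}}

At $\theta_0=(tM^\circ,\xi^\circ)$ we have $\Lambda\ge t-C_0$. For large $t$, and for every initialization close enough to this point, time $0$ is calm, $\Lambda\ge2\rho^\nu$, and $\widetilde\gamma\ge1/(|M^\circ|+\delta)$. Run Steps 2--4 with $k_1=0$. Inequality \eqref{mono} holds from the first checkpoint, so $\gamma\ge1/(|M^\circ|+\delta)$.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

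Here constants may depend on $\eta$ and on the trajectory.

\smallskip
\noindent\textbf{Step 1: The steps tend to zero.} Since $p\to0$, we have $|\theta_k|\to\infty$, and \eqref{posmargin} gives $|p|\le e^{-c|\theta_k|}$ eventually. Hence $\nabla(F-\varphi)(\theta_k)\to0$, and the steps of $M$ tend to zero. Let $v_k=\nabla_u\Phi(u(\xi_k),0)$, which tends to zero. The step $d_k=\xi_{k+1}-\xi_k$ satisfies
\[
d_k=-\eta J(\xi_k)^\top v_k+o(1),\qquad J(\xi_k)d_k+u(d_k)=u(\xi_{k+1})-u(\xi_k)\to0.
\]
Pairing the second relation with $v_k$ gives $|d_k|^2/\eta=o(1+|d_k|^2)$. So $d_k\to0$.

\smallskip
\noindent\textbf{Step 2: Unstable limits come from a null set.} By hypothesis, $\eta\lambda(\xi_k)$ has a limit in $[0,\infty]$. Suppose this limit exceeds $2$. Then eventually $\beta_k:=\eta\lambda(\xi_k)-1\ge1+2c_3$ for some $c_3>0$. Whether $\xi_k$ converges or diverges in a fixed direction, the matrices $\beta_k^{-1}(I-\eta J(\xi_k)^\top HJ(\xi_k))$ converge to a symmetric $B$ with $\|B\|=1$. Let $P$ be the spectral projector for the eigenvalues of modulus $1$. Choose $\Delta\in(0,1)$ so that all other moduli are at most $1-\Delta$ and $(1+2c_3)(1-\Delta/2)\ge1+c_3$.

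For $\delta\in\{1,\frac12,\frac13,\dots\}$, let $Z_\delta$ be the closed set of points whose entire \eqref{gd} trajectory has $|u-u^\star|\le\delta$ and steps of length at most $\delta$. By Step~1, $\theta_k\in Z_\delta$ for all large $k$.

Let $\theta'\in Z_\delta$ be within a small distance $r$ of $\theta_k$. On the segment joining them, $|u-u^\star|\le\delta+Cr^2$, $|p|\le e^{-c|\theta_k|/2}$ and $J=J(\xi_k)+O(r)$. Since $1+|\xi_k|^2\le C\beta_k$, on this segment
\[
\big\|\beta_k^{-1}(I-\eta\nabla^2F)-B\big\|\le C(\delta+r)+o(1).
\]
Choose $r$, then $\delta$, then $k_0$, so that for $k\ge k_0$ this is at most $\Delta/4$ and $\theta_k\in Z_\delta$, and so that $4\delta/c_3+2\delta\le r$.

Suppose $\theta'_{k_0}\in Z_\delta$, and that $D_{k_0}=\theta'_{k_0}-\theta_{k_0}$ is nonzero, has norm at most $r$, and lies in the cone $|PD|\ge|(I-P)D|$. Let $D_k$ be the difference of the two trajectories. If $D_k$ is in the cone and $|D_k|\le r$, Lemma~\ref{lem:cone} shows that $D_{k+1}$ is in the cone and $|PD_{k+1}|\ge(1+c_3)|PD_k|$. But $|D_{k+1}-D_k|\le2\delta$, so $|D_k|\le4\delta/c_3$ and $|D_{k+1}|\le r$. By induction $D_k$ stays bounded while growing geometrically, which is impossible.

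Thus $\theta_{k_0}$ belongs to $Z_\delta$ but is not a density point of it. By Lebesgue's density theorem, such points form a null set. The GD map is analytic, and for small $\eta$ its Jacobian at $0$ is invertible. Its critical set is therefore null, and preimages of null sets are null. A countable union over $\delta$ and $k_0$ gives a null set of initializations outside which $\lim\eta\lambda(\xi_k)\le2$. Then $\xi_k$ is bounded, so it converges to some $\bar\xi\in\Sc$.

\smallskip
\noindent\textbf{Step 3: The KKT conditions.} Let $K_k/|K_k|\to M'$ and $R_k=|M_k|$. By \eqref{posmargin}, $\gamma:=\Gamma(M',\bar Q)>0$, so all $\bar q_i\ne0$. Write $\E_k$, $\alpha_k$, $G_k$ for $\E$, $\alpha$, $G_\alpha$ at $\theta_k$, and put $e_k=(0,G_k^\top M')$. By \eqref{force},
\[
M_{k+1}=M_k+\eta\E_k\big(\Pi G_k\bar Q+o(1)\big),\qquad\xi_{k+1}=\Psi(\xi_k)+\eta\E_kR_k\big(e_k+o(1)\big).
\]
So $R_k$ is eventually increasing, $\sum_k\E_k=\infty$, and $R_k/\log k\to1/\gamma$ as in Appendix~\ref{app:main}. Let $\bar\alpha$ be a limit point of the averages $\sum_{k\le l}\E_k\alpha_k/\sum_{k\le l}\E_k$. It is supported on the indices attaining $\Gamma(M',\bar Q)$, so $\ip{\Pi G_{\bar\alpha}\bar Q}{M'}=\gamma$. Summing the first recursion shows that $\Pi G_{\bar\alpha}\bar Q$ is parallel to $M'$. It therefore equals $\gamma M'$.

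Let $v$ be admissible at $\bar\xi$, and put $w=\pi(\bar\xi+tv)$ for a small fixed $t>0$. Then $\eta\lambda(w)\le2-ct$ and $|w-\bar\xi|=O(t)$. By Lemma~\ref{lem:fejer} and the remark after it, for large $k$,
\[
\frac{V_w(\xi_k)-V_w(\xi_{k+1})}{R_k}\ge2\eta\E_k\big(t\ip{e_k}v-O(t^2)-o(1)\big).
\]
The partial sums of the left side are bounded above, since $V_w\ge0$ and $R_k$ increases. Dividing by $\sum\E_k$ gives $t\ip{(0,G_{\bar\alpha}^\top M')}v\le O(t^2)$. Divide by $t$, let $t\to0$, and apply Lemma~\ref{lem:geom}(b). The point $(M'/\gamma,\bar\xi)$ satisfies \eqref{kkt} with multipliers $\bar\alpha/\gamma^2$. Lemma~\ref{lem:geom}(c) gives $\lambda(\bar\xi)=2/\eta$.\qed

\section{Proofs of the Comparison Results}\label{app:ex}

Both examples use $T=3$, $Y_i=1$, $\ell(t)=-t$, $h(x)=-|x|^2$ and orthonormal $z_i$. Given nonzero vectors $a_i\perp b_i$, take the tokens
\[
x_{i1}=-b_i-a_i/2,\qquad x_{i2}=-b_i+a_i/2,\qquad x_{i3}=-2b_i-a_i/2.
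\]
Then $f_i(s)=|X_i^\top s|^2$. At $s_i^\star=(\frac12,\frac12,0)$ its gradient is $(2,2,4)|b_i|^2$, and it is strongly convex along the face $\{1,2\}$. So Assumption~\ref{as:A} holds, with $u^\star=0$ and $H=\operatorname{diag}(|a_i|^2)/(8n)$. A nondegenerate minimizer persists under small changes of the data, so the assumption also holds nearby.

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Start from $a_1=b_2=e_1$ and $a_2=b_1=e_2$ in $\R^4$. The matrix $W_0=e_2z_1^\top+e_1z_2^\top$ is feasible for \eqref{gen}, and every feasible $W$ has $\ip{W_0}W\ge2$. So $W_0$ is the unique Frobenius solution. Also $\|W\|_\star\ge\ip{W_0}W\ge2=\|W_0\|_\star$. Equality forces $W=[e_2,e_1]\,S\,[z_1,z_2]^\top$ with $S\succeq0$ of trace $2$, and the constraints then force $S=I$. So $W_0$ is also the unique nuclear-norm solution.

The four constraint matrices are linearly independent, so nearby datasets have feasible points close to $W_0$. By compactness and uniqueness, all their solutions $W$ are close to $W_0$. Since $\Pi W_0=0$ and $\Pi$ varies continuously, $|\Pi W|\le\delta|W|$ on a neighborhood of this dataset. Assumption~\ref{as:B} holds on an open dense subset of that neighborhood. Finally, $\ip{MQ^\top}W=\ip{MQ^\top}{\Pi W}$ because $M=\Pi M$.
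\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
In $\R^{2n+1}$, with basis $e_0,\dots,e_{2n}$, take $b_i=e_0+e_i$. Let the $a_i$ be linearly independent unit vectors in $\operatorname{span}(e_{n+1},\dots,e_{2n})$, all within a small distance $t$ of one unit vector. Assumption~\ref{as:B} holds. The Frobenius problem separates over the vectors $Wz_i$, and its solution is $W_F=\frac12\sum_ib_iz_i^\top$, which has rank $n$.

Every feasible $W$ has $\ip{2W_F}W\ge n$. The largest singular value of $2W_F$ is $\sqrt{n+1}$, and it is simple. Hence $\|W\|_\star\ge n/\sqrt{n+1}$, and equality is possible for only one matrix. The feasible rank-one matrix $(\sum_ib_i)(\sum_iz_i)^\top/(n+1)$ attains it.

For \eqref{edge}, with constants depending only on $n$,
\[
\lambda(A,Q)\ge\lambda(0,Q)=\frac1{8n}\max_{|v|=1}\Big|\sum_iv_ia_iq_i^\top\Big|^2=\frac{1+O(t)}{8n}\|Q\|^2.
\]
So every feasible point has $|MQ^\top|\le(1+O(t))\sqrt{16n/\eta}\,|M|$. Conversely, take $A^\circ=0$, and let $Q^\circ$ be the positive multiple of $[z_1,\dots,z_n,0,\dots,0]$ with $\lambda(0,Q^\circ)=2/\eta$. Then $W_F=M^\circ Q^{\circ\top}$ for a feasible point with $|M^\circ|=(1+O(t))\sqrt{\eta/(16n)}\,|W_F|$.

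Apply Corollary~\ref{cor:local} to this point with tolerance $t|M^\circ|$. Every limit point $W$ of $K_kQ_k^\top/\log k$ is then feasible for \eqref{gen} and satisfies $|W|\le(1+O(t))|W_F|$. Since $W_F$ is the minimum-norm point of that convex feasible set,
\[
|W-W_F|^2\le|W|^2-|W_F|^2=O(t).
\]
The rank of $W$ is at most $n$, because the columns of $Q$ lie in $\operatorname{span}\{z_i\}$. For small $t$, it is therefore exactly $n$, and the correlation of $W$ with $W_F$ is at least $1-\delta$.
\end{proof}

\end{document}
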